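\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TO}{\mathsf{T}}

\title{DP-SGD with Shuffling Leaks the Data Set Size:\\ A Tight $E^{3/4}$ Law for the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Dijk et al.\ show that DP-SGD with shuffling is $G_{\sqrt E/\sigma}$-DP after $E$ epochs. For neighboring data sets of different sizes, they assume that the difference in size leaks a negligible amount. We show that this assumption fails, even when every batch is full and the number of rounds is fixed in advance. One extra record moves the end of the $e$-th epoch by $e$ positions, and this drift can be detected in the noisy updates. With $K\ge2$ batches of size $m$ per epoch, $\sigma\ge1/2$ and $E\le m\le 4K\sigma^2$, the worst-case squared Hellinger distance between the two transcripts is
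$\Theta(\min\{1,\frac{E}{K\sigma^2}+\frac{E^3}{K\sigma^4}\})$.
A guarantee that depends only on $E$ and $\sigma$ requires noise of order $E^{3/4}$ instead of $E^{1/2}$, and this much noise suffices for every adaptive choice of gradients. For batch clipping with large batches the $\sqrt{gE}$ dependency for groups of size $g$ survives, but privacy amplification can disappear.
\end{abstract}

\noindent{\bf Scope:} Our lower bounds concern the insertion or deletion of a record. They do not affect guarantees for data sets of equal size. For individual clipping, our bounds match up to constants when $m\le4K\sigma^2$, and for every $m$ in the worst case over $K$. In the remaining range they are within a factor $O(K)$.

\section{Introduction}

DP-SGD \cite{abadi} protects training data by clipping gradients and adding Gaussian noise to every update. Van Dijk, Nguyen, Nguyen and Nguyen \cite{vd} analyze a general version in which a round reads $m$ blocks $S_1,\dots,S_m$ of $s$ records each and releases
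\begin{equation}\label{eq:update}
\bar U=\sum_{h=1}^m[\A(w,S_h)]_C+\Nor(0,(2C\sigma)^2{\bf I}).
\end{equation}
Here $\A$ is any update algorithm, $w$ is the current model, and $[x]_C=x/\max\{1,\|x\|/C\}$. The case $s=1$ is \emph{individual clipping} and the case $m=1$ is \emph{batch clipping}.

For $E$ epochs of shuffling they obtain $G_{\sqrt E/\sigma}$-DP, and with batch clipping they obtain $G_{\sqrt{gE}/\sigma}$-DP for groups of size $g$. The guarantees are stated for all pairs with $\max\{|d\setminus d'|,|d'\setminus d|\}\le g$, which includes the insertion of a record. For such pairs the analysis explicitly assumes that the leakage caused by $|d|\ne|d'|$ can be neglected \cite[Appendices C.1 and G]{vd}. We compute this leakage.

There are obvious ways to reveal the size of a data set, such as letting the number of rounds depend on it or ending an epoch with a short batch. Algorithm~\ref{alg} avoids both. It shuffles, repeats, and then cuts the resulting stream into a fixed number of full batches. When $ms$ divides $|d|$, this is the shuffling strategy of \cite{vd}. The size enters only through the positions of the epoch boundaries, and these are never announced.

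\begin{algorithm}[t]
\caption{DP-SGD with shuffling on a data set $d$ of arbitrary size}\label{alg}
\begin{algorithmic}[1]
\State Public parameters: $m,s,C,\sigma$ and the number of rounds $T$
\State Draw independent uniform orderings $\pi_1,\pi_2,\dots$ of $d$ and concatenate them into a stream
\For{$t=1,\dots,T$}
\State Cut the next $ms$ entries of the stream into consecutive blocks $S_1,\dots,S_m$ of length $s$
\State Release $\bar U_t$ as in (\ref{eq:update}) and update the model
\EndFor
\end{algorithmic}
\end{algorithm}

Our contributions are listed below and in Table~\ref{tab}. We write $N=|d|$ and $K=N/(ms)$.

\smallskip\noindent
{\bf Leakage that Grows as $E^{3/2}$:} Consider individual clipping. For equal sizes, amplification by shuffling gives a privacy parameter of order $\sqrt{E/K}/\sigma$. We show that inserting a record adds a term of order $E^{3/2}/(\sigma^2\sqrt K)$ when $E\le m\le4K\sigma^2$, and we also determine the rate for $E>m$.

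The effect is large at ordinary parameters. Take $N=60000$, batch size $250$, noise multiplier $2\sigma=1.1$ and $60$ epochs. For Poisson sampling, the central limit formula of \cite{bu} gives about $G_{0.57}$, whose equal error rate is about $0.39$. For Algorithm~\ref{alg} with worst-case gradients, we prove that an efficient test has both errors below $0.0005$.

\smallskip\noindent
{\bf Noise of Order $E^{3/4}$:} The guarantee of \cite{vd} depends only on $E$ and $\sigma$. For a guarantee of that form, $\sigma$ of order $E^{3/4}$ is necessary and sufficient. If $\sigma=o(E^{3/4})$, an insertion can be detected with vanishing error. This already happens for a fixed linear loss in one dimension and an inserted record whose gradient is zero.

\smallskip\noindent
{\bf A Second-Order DP Proof Technique:} In epoch $e$ the two streams disagree in about $e$ positions. Group privacy charges $1/\sigma$ for each position and therefore asks for noise $E^{3/2}$. Our hybrid argument changes only the \emph{overlap} between two parts of an epoch. It charges the product of their sensitivities, which is $O(1/\sigma^2)$ per position.

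\smallskip\noindent
{\bf Batch Clipping and a Repair:} For batch clipping with $gE\le s$, we prove $G_{\sqrt{(g+2)E}/\sigma}$-DP without the size assumption. It is expected in \cite[Appendix G]{vd} that an adversary who does not know the sampling outcome would allow stronger guarantees. For insertions with $K\ll E\le s/2$, we show that an adversary who sees only the updates attains $G_{\sqrt E/\sigma}$ asymptotically. Finally, a noisy epoch length restores the $\sqrt E$ dependency for all $m$ and $s$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|l|l|}
\hline
clipping & setting & result & reference\\
\hline\hline
individual & $N=Km$, $m\le4K\sigma^2$ & $H^2\asymp\min\{1,\frac{E}{K\sigma^2}+\frac{E\min\{E,N\}\min\{E,m\}}{K\sigma^4}\}$ & Thms \ref{thm:up}, \ref{thm:low}\\
individual & worst $N$, any $m$ & $H^2\asymp\min\{1,\frac{E}{\sigma^2}+\frac{E\min\{E,m\}^2}{\sigma^4}\}$ & Cor \ref{cor}\\
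individual & remainder dropped, worst $N$ & $H^2\gtrsim\min\{1,\frac{Em^2}{\sigma^4}\}$ & Thm \ref{thm:low}\\
batch & $gE\le s$ & $G_{\sqrt{(g+2)E}/\sigma}$-DP & Thm \ref{thm:batch}\\
any & noisy epoch length, $g=1$ & $G_{\sqrt{E/\sigma^2+1/\nu^2}}$-DP & Prop \ref{prop:fix}\\
\hline
\end{tabular}
\caption{Privacy of shuffling when the sizes may differ. $H$ is the worst-case Hellinger distance between the transcripts, with $\sigma\ge1/2$. A $G_{\sqrt E/\sigma}$-DP guarantee would imply $H^2\le E/(4\sigma^2)$.}
\label{tab}
\end{table}

\smallskip\noindent
{\bf Outline:} Earlier work is discussed in Section~\ref{sec:rel}. Sections~\ref{sec:alg} and~\ref{sec:back} fix the model and collect standard facts, and Section~\ref{sec:dp} states the results. Appendix~\ref{app:lem} contains four general lemmas, from which the results are derived in Appendices~\ref{app:up}--\ref{app:batch}.

\section{Related Work}\label{sec:rel}

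Amplification by shuffling for adaptive mechanisms is due to Erlingsson et al.\ \cite{erl} and was sharpened by Feldman, McMillan and Talwar \cite{fmt}. Chua et al.\ \cite{chua1,chua2} give lower bounds on the privacy loss of shuffled DP-SGD for one and for several epochs. Ertan and van Dijk \cite{ertan} give closed-form bounds for one epoch. These works keep the size fixed, through replacement or through the zero-out adjacency of \cite{ftrl}. At a fixed size, composition limits the Gaussian DP parameter to $\sqrt E/\sigma$, so the growth found here cannot occur.

Other effects of insertion are known. Lebeda et al.\ \cite{lebeda} show that fixed-size batches, drawn independently in each round, can need twice the noise of Poisson sampling. Closest in spirit, Wang et al.\ \cite{wang} study implementations of Poisson sampling that divide the update by a quantity depending on $N$. Feldman, McMillan and Talwar \cite{dummies} treat observable batch sizes with the help of dummy records. In Algorithm~\ref{alg}, the batch size, the scaling and the number of rounds are all independent of $N$. To our knowledge, the leakage through the epoch boundaries of reshuffled DP-SGD has not been quantified before.

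Two ingredients of our proofs are borrowed. Lemma~\ref{lem:swap} uses the device from \cite{erl} of swapping the first entry with a random one. The factorization in Lemma~\ref{lem:overlap} is the identity behind XOR lemmas and product theorems for indistinguishability \cite{mpr}. The cubic growth also has a classical analogue: the Fisher information about the frequency of a tone grows as the cube of the observation time \cite{rife}.

\section{Algorithmic Framework for Data Sets of Arbitrary Size}\label{sec:alg}

\noindent{\bf Sampling:} Records carry distinct labels. We call a position of the stream a \emph{slot}, and the slots filled by $\pi_e$ form \emph{epoch} $e$. A round may contain slots of two epochs. An \emph{insertion pair} is a pair $d$ and $d'=d\cup\{x\}$ with $x\notin d$.

\smallskip\noindent{\bf Update Algorithm:} As usual in privacy accounting for DP-SGD \cite{chua1}, $\A$ is a function of the block, the round number and all earlier releases. Its values lie in a Euclidean space of any finite dimension. It is not given $|d|$. In the client--server setting of \cite{vd}, information about earlier releases can reach $\A$ through the model that the server broadcasts.

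\smallskip\noindent{\bf Gaussian Noise:} We rescale so that $C=1$. The noise then has standard deviation $z=2\sigma$.

\smallskip\noindent{\bf Adversary:} The adversary knows the pair $d,d'$ and sees only the transcript $\M(d)=(\bar U_1,\dots,\bar U_T)$. It is argued in \cite{vd} that a practical adversary knows the size only approximately. That is an assumption about prior knowledge, which DP does not make. Proposition~\ref{prop:fix} builds this uncertainty into the mechanism.

\section{Background $f$-DP and Hellinger Distance}\label{sec:back}

The trade-off function $\TO(P,Q)(\alpha)$ is the least Type II error of a level-$\alpha$ test of $P$ against $Q$, and $G_\mu=\TO(\Nor(0,1),\Nor(\mu,1))$ \cite{dong}. Laws $P,Q$ are \emph{$(\epsilon,\delta)$-close} if $P(F)\le\exp(\epsilon)Q(F)+\delta$ for all events $F$, and the same holds with $P,Q$ exchanged. We write
\[
H^2(P,Q)=\int(\sqrt p-\sqrt q)^2 .
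\]
The symbols $\lesssim,\gtrsim,\asymp$ hide positive absolute constants. We use the following standard facts.

\smallskip\noindent{\bf Hellinger Distance:} $H$ is a metric and does not increase under post-processing, and $H^2$ is jointly convex. If the $i$-th steps of two adaptive processes satisfy $H^2\le h_i$ for every history, then the processes satisfy $H^2\le\sum_ih_i$. Total variation distance is at most $H$, so $\TO(P,Q)(\alpha)\ge1-\alpha-H$.

\smallskip\noindent{\bf Gaussian DP \cite{dong}:} A bound $\TO\ge G_\mu$ is preserved under mixing pairs with common weights. Adaptive composition adds the values of $\mu^2$. The bound implies $H\le\mu/2$, and it implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\delta)$-closeness.

\smallskip\noindent{\bf Approximate DP:} Every $(\epsilon,\delta)$-close pair is a post-processing of the following channel \cite{kov}. With probability $\delta$ it announces its input bit. Otherwise it reports a bit that is correct with odds $\exp(\epsilon):1$. In particular $H^2\le\epsilon^2/4+2\delta$. For every $\delta'>0$, an adaptive composition of $n$ such pairs is $(\epsilon\sqrt{2n\ln(1/\delta')}+n\epsilon(\exp(\epsilon)-1),\,n\delta+\delta')$-close \cite{drv}.

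\smallskip\noindent{\bf Concentration:} A variable $X$ has \emph{variance proxy} $V$ if $\Ex\exp(\lambda(X-\Ex X))\le\exp(\lambda^2V/2)$ for all $\lambda$. Its variance is then at most $V$. A variable in an interval of length $a$ has proxy $a^2/4$. A convex function of a sum sampled without replacement has no larger expectation than with replacement \cite{hoef}. Martingale differences satisfy $\|\sum_tW_t\|_4^2\lesssim\sum_t\|W_t\|_4^2$, by the inequalities of Burkholder \cite{burk} and Minkowski.

\section{DP Analysis}\label{sec:dp}

Every slot holds a uniformly random record, so no single slot shows where an epoch ends. A boundary only decides whether two slots may hold the same record. To notice this, the adversary must observe a record twice, and each observation has signal of order $1/\sigma$. The second occurrence can be anywhere among $K$ rounds, which costs a factor $1/\sqrt K$.

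In epoch $e\le m$ there are $e$ displaced slots, and their contributions can be made to add up. The signal of that epoch is then of order $e/(\sigma^2\sqrt K)$. Summing the squares gives $E^3/(K\sigma^4)$. The next definition also accounts for drifts longer than a batch or an epoch.

\begin{definition}
For individual clipping, with $K=N/m$, let
\[
\Gamma=\frac{E}{K\sigma^2}+\frac{E\,\min\{E,N\}\,\min\{E,m\}}{K\sigma^4}.
\]
\end{definition}

\begin{theorem}[Upper bound]\label{thm:up}
Let $s=1$, $\sigma\ge1/2$, $N\ge m$ and $Tm\le EN$. For every update algorithm and every insertion pair with $|d|=N$,
\[
H^2(\M(d),\M(d'))\lesssim\Gamma .
\]
Moreover, there is an absolute constant $c$ such that, for $\epsilon,\delta\in(0,1]$ and $L=\ln(3E/\delta)$, the two transcripts are $(\epsilon,\delta)$-close whenever
\begin{equation}\label{eq:noise}
\sigma\ge c\left(\frac{\sqrt{EL}}{\epsilon}+\frac{(EL)^{3/4}}{\sqrt\epsilon}\right).
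\end{equation}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
Let $s=1$, $\sigma\ge1/2$, $N=Km$ for an integer $K\ge2$, and $T=KE$.
\begin{enumerate}
\item[(a)] If $m\le4K\sigma^2$, then for every insertion pair with $|d|=N$ some update algorithm has $H^2(\M(d),\M(d'))\gtrsim\min\{1,\Gamma\}$.
\item[(b)] Let $E\le N/2$ and
\[
\Lambda=\frac{E^3}{81(4K\sigma^2+2E)^2}.
\]
For the one-dimensional loss $f(w,\xi)=w\xi$, some insertion pair with $|d|=N$ has $H^2\ge\Lambda/(\Lambda+4)$ and admits a test with both errors at most $4/\Lambda$.
\item[(c)] Suppose instead that each ordering is truncated to a whole number of batches, and let $K=2$. Then for $|d|=2m$ and $d'=d\setminus\{x\}$ some update algorithm has $H^2\gtrsim\min\{1,Em^2/\sigma^4\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $m$, $E$, $s=1$ and $\sigma\ge1/2$. The supremum of $H^2(\M(d),\M(d'))$ over all update algorithms, all insertion pairs with $|d|\ge m$, and all $T\le E|d|/m$ is
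\[
\asymp\ \min\left\{1,\ \frac{E}{\sigma^2}+\frac{E\min\{E,m\}^2}{\sigma^4}\right\}.
\]
\end{corollary}

Noise of order $\sqrt E$ therefore keeps $H$ small for all $N$ only when $m\lesssim\sqrt E$. For $m\ge E$, $\delta\le\epsilon^2$ and $\epsilon$ below an absolute constant, $(\epsilon,\delta)$-DP requires $\sigma\gtrsim\sqrt E/\epsilon+E^{3/4}/\sqrt\epsilon$. So (\ref{eq:noise}) is optimal up to the factors $L$.

For a concrete comparison, fix $\mu>0$ and take $K=2$, $m=E$ and $\sigma=\sqrt E/\mu$. Neglecting the size would give $G_\mu$-DP, whereas part (b) gives a test with errors $O(1/E)$. Part (c) shows that dropping the remainder does not help. The required noise then grows without bound in $m$, even for fixed $E$.

\begin{theorem}[Batch clipping]\label{thm:batch}
Let $m=1$.
\begin{enumerate}
\item[(a)] Let $\max\{|d\setminus d'|,|d'\setminus d|\}\le g$ and $N=\min\{|d|,|d'|\}$. If $gE\le s\le N$ and $Ts\le EN$, then every update algorithm satisfies $\TO(\M(d),\M(d'))\ge G_{\sqrt{(g+2)E}/\sigma}$.
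\item[(b)] Let $N=Ks$ for an integer $K\ge1$, $T=KE$ and $2E\le s$. There is a fixed one-dimensional update algorithm such that every insertion pair with $|d|=N$ satisfies
\[
\TO(\M(d),\M(d'))\le G_{\sqrt E/\sigma}+\frac{2K}{E}\cdot\frac{\sqrt E}{\sigma}.
\]
\end{enumerate}
\end{theorem}

The algorithm in part (b) looks for repeated records in a block that spans two epochs. It is therefore specific to samplers that allow such blocks.

Our last statement uses the standard idea of padding to a noisy count. It shows that the exponent $3/4$ comes from tying the epoch length exactly to $|d|$.

\begin{proposition}[Noisy epoch length]\label{prop:fix}
Release $|d|+\Nor(0,\nu^2)$ and round it to the nearest positive multiple $\tilde N$ of $ms$. If $|d|<\tilde N$, add dummy records $\bot_{|d|+1},\dots,\bot_{\tilde N}$. Run $E$ epochs, each on an independent uniform sequence of $\tilde N$ distinct records. If $g=1$ or $m=1$, this mechanism is $G_{\sqrt{gE/\sigma^2+g^2/\nu^2}}$-DP for all pairs with $\max\{|d\setminus d'|,|d'\setminus d|\}\le g$.
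\end{proposition}

\section{Conclusion}

Under repeated shuffling, the size of the data set cannot be neglected. With individual clipping it changes the required noise from $E^{1/2}$ to $E^{3/4}$. With batch clipping it can remove the amplification. A single noisy count restores the $\sqrt E$ dependency. We have not determined the exact dependence on $K$ when $m>4K\sigma^2$, or the rate for mixed clipping with $m,s>1$.

\begin{thebibliography}{99}\small
\bibitem{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.
\bibitem{bu} Z. Bu, J. Dong, Q. Long, W. J. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.
\bibitem{burk} D. L. Burkholder. Distribution function inequalities for martingales. Annals of Probability, 1973.
\bibitem{chua1} L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, C. Zhang. How private are DP-SGD implementations? ICML, 2024.
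\bibitem{chua2} L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, C. Zhang. Scalable DP-SGD: Shuffling vs.\ Poisson subsampling. NeurIPS, 2024.
\bibitem{vd} M. van Dijk, P. H. Nguyen, T. N. Nguyen, L. M. Nguyen. Generalizing DP-SGD with shuffling and batch clipping. arXiv:2212.05796, 2022.
\bibitem{dong} J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. Journal of the Royal Statistical Society B, 2022.
\bibitem{drv} C. Dwork, G. N. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.
\bibitem{erl} \'U. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA, 2019.
\bibitem{ertan} M. B. Ertan, M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237, 2026.
\bibitem{fmt} V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.
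\bibitem{dummies} V. Feldman, A. McMillan, K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139, 2026.
\bibitem{hoef} W. Hoeffding. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 1963.
\bibitem{ftrl} P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML, 2021.
\bibitem{kov} P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.
\bibitem{lebeda} C. J. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. SaTML, 2025.
\bibitem{mpr} U. Maurer, K. Pietrzak, R. Renner. Indistinguishability amplification. CRYPTO, 2007.
\bibitem{rife} D. C. Rife, R. R. Boorstyn. Single-tone parameter estimation from discrete-time observations. IEEE Transactions on Information Theory, 1974.
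\bibitem{wang} W. Wang, S. Cui, H. Cui, X. Yuan. Rethinking the security of DP-SGD: A corrected analysis of differentially private machine learning. arXiv:2605.15648, 2026.
\end{thebibliography}

\appendix

\section{Helpful Lemmas}\label{app:lem}

Two sets of equal size differ by a \emph{swap} if each has exactly one element that the other lacks.

\begin{lemma}[Overlap]\label{lem:overlap}
Let $A,B$ be $k$-subsets of a set of size $n\ge2k$. Consider the process that draws $y_1\sim\M_1(A)$ and then $y_2\sim\M_2(y_1,B)$. Let $P_{\rm eq}$ be the law of $(y_1,y_2)$ when $A=B$ is uniform. Let $P_{\rm ind}$ be its law when $A,B$ are independent and uniform.
\begin{enumerate}
\item[(a)] Suppose that a swap moves $\M_1$ by at most $\rho_1$ in Hellinger distance, and moves $\M_2(y_1,\cdot)$ by at most $\rho_2$ for every $y_1$. Then $H^2(P_{\rm eq},P_{\rm ind})\le2k^2\rho_1^2\rho_2^2$.
\item[(b)] Suppose that in both mechanisms a swap gives $(\epsilon_0,\delta_0)$-close laws. Then $P_{\rm eq}$ and $P_{\rm ind}$ are $(k\epsilon_0^2/2,\ 2k\delta_0\exp(k\epsilon_0^2/2))$-close.
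\end{enumerate}
\end{lemma}

\begin{lemma}[Shuffled segment]\label{lem:swap}
Divide $\ell$ slots into consecutive pieces of at most $m$ slots, and fill them with a set $A$ of $\ell$ records in uniformly random order. Piece $t$ releases
\[
Y_t=\sum_{\xi\text{ in piece }t}u_t(\xi)+\Nor(0,{\bf I}),
\]
where the function $u_t$ may depend on $Y_1,\dots,Y_{t-1}$ and $\|u_t(\xi)\|\le\tau\le2$. If $P,P'$ are the output laws for two sets that differ by a swap, then
\[
H^2(P,P')\lesssim\tau^2\min\{1,m/\ell\}\qquad\text{and}\qquad\TO(P,P')\ge G_{2\tau}.
\]
\end{lemma}

\begin{lemma}[Coupling]\label{lem:couple}
Let $\ell\le|d|\le|d'|$. Uniform sequences of $\ell$ distinct records from $d$ and from $d'$ can be coupled so that they differ only where the second holds a record of $d'\setminus d$.
\end{lemma}

\begin{lemma}[Testing]\label{lem:test}
Suppose that a statistic $S$ has $\Ex_QS-\Ex_PS\ge\Delta>0$ and variance at most $V$ under both laws. Put $\Lambda=\Delta^2/V$. Then $H^2(P,Q)\ge\Lambda/(\Lambda+4)$, and some test has both errors at most $4/\Lambda$. If $V$ is a variance proxy under both laws, the errors are at most $\exp(-\Lambda/8)$.
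\end{lemma}

\subsection{Proof of Lemma \ref{lem:overlap}}

Let $P_j$ be the output law when $(A,B)$ is uniform subject to $|A\cap B|=j$. Then $P_{\rm eq}=P_k$, and $P_{\rm ind}$ is a mixture of $P_0,\dots,P_k$.

Fix $0\le j<k$. Choose uniformly two $(k-1)$-sets $A_0,B_0$ with $|A_0\cap B_0|=j$ and two distinct elements $x_0,x_1$ outside their union. This is possible because $2k-j\le n$. Let $r$ be a uniform bit. By symmetry, the pair $(A_0\cup\{x_r\},B_0\cup\{x_r\})$ generates $P_{j+1}$, and the pair $(A_0\cup\{x_r\},B_0\cup\{x_{1-r}\})$ generates $P_j$.

Condition on $A_0,B_0,x_0,x_1$. Let $a_r(y_1)$ be the density of $\M_1(A_0\cup\{x_r\})$, and let $b_r(y_2\mid y_1)$ be that of $\M_2(y_1,B_0\cup\{x_r\})$. The two conditional output densities are
\[
p=\tfrac12(a_0b_0+a_1b_1),\qquad q=\tfrac12(a_0b_1+a_1b_0).
\]
Both their difference and their sum factor, which gives
\[
\frac{(p-q)^2}{p+q}=\frac12\cdot\frac{(a_0-a_1)^2}{a_0+a_1}\cdot\frac{(b_0-b_1)^2}{b_0+b_1}.
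\]
For $u,v\ge0$ we have $(\sqrt u-\sqrt v)^2\le(u-v)^2/(u+v)\le2(\sqrt u-\sqrt v)^2$. Integrating first over $y_2$ and then over $y_1$ yields $H^2(p,q)\le2\rho_1^2\rho_2^2$. By convexity, $H(P_j,P_{j+1})\le\sqrt2\rho_1\rho_2$. The triangle inequality and convexity prove (a).

For (b), apply the representation of \cite{kov} to $(a_0,a_1)$ and, for each $y_1$, to $(b_0,b_1)$. Then $(p,q)$ is a post-processing of two independent uses of the channel of Section~\ref{sec:back}, on the inputs $(r,r)$ and $(r,1-r)$ respectively. With probability at least $1-2\delta_0$, independently of the inputs, neither use announces its input. In that case the likelihood ratio in either direction is at most
\[
\frac{\exp(2\epsilon_0)+1}{2\exp(\epsilon_0)}=\cosh\epsilon_0\le\exp(\epsilon_0^2/2).
\]
So $P_j$ and $P_{j+1}$ are $(\epsilon_0^2/2,2\delta_0)$-close. Chaining at most $k$ such steps and mixing over $j$ proves (b). \qed

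\subsection{Proof of Lemma \ref{lem:swap}}

Let the swap replace $x$ by $x'$. The orders can be coupled so that only one slot differs. This moves the mean of one piece by at most $2\tau$, so $\TO(P,P')\ge G_{2\tau}$.

For the first claim, generate the order as follows. Put $x$ (or $x'$) in slot $1$, order the other records uniformly, and exchange slot $1$ with a uniform slot $i\in\{1,\dots,\ell\}$. By convexity we may fix the order of the other records. Let $Q$ be the output law with $x$ in slot $1$ and no exchange, and let $Z_t$ be the noise of piece $t$ under $Q$. Then
\[
\frac{dP}{dQ}=\frac1\ell\sum_iR_iL_i,\qquad\frac{dP'}{dQ}=\frac1\ell\sum_iR_iL_i' .
\]
Here $L_i,L'_i$ are the conditional likelihood ratios of the piece containing slot $i$. If that is the first piece, then $R_i=1$. Otherwise $R_i$ is the likelihood ratio of the first piece. It is the same for $P$ and $P'$, because $x$ or $x'$ has left that piece.

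Each of these ratios has the form $F=\exp(\langle a,Z_t\rangle-\|a\|^2/2)$, where $a$ is determined by the earlier pieces and $\|a\|\le2\tau\le4$. Conditionally on the earlier pieces, $\Ex F^r=\exp(r(r-1)\|a\|^2/2)$. Hence $\Ex F=1$, the moments $\Ex F^4$ and $\Ex F^{-2}$ are bounded, and
\[
\Ex(F-1)^4=\exp(6\|a\|^2)-4\exp(3\|a\|^2)+6\exp(\|a\|^2)-3\lesssim\tau^4 .
\]
Let piece $t$ have $m_t$ slots, and put $W_t=\frac1\ell\sum_{i\text{ in piece }t}R_i(L_i-L_i')$. Under $Q$, the $W_t$ are martingale differences with $\|W_t\|_4\lesssim\tau m_t/\ell$. Therefore
\[
\Big\|\sum_tW_t\Big\|_4^2\lesssim\frac{\tau^2}{\ell^2}\sum_tm_t^2\le\tau^2\min\{1,m/\ell\}.
\]
By Jensen's inequality, $dQ/dP\le\frac1\ell\sum_i(R_iL_i)^{-1}$, so $\|dQ/dP\|_2\lesssim1$ under $Q$. Cauchy--Schwarz now gives
\[
H^2(P,P')\le\int\frac{(p-p')^2}{p}=\Ex_Q\Big[\Big(\sum_tW_t\Big)^2\frac{dQ}{dP}\Big]\lesssim\tau^2\min\{1,m/\ell\}.
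\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:couple}}

Identify $d\setminus d'$ with a subset of $d'\setminus d$, so that $d$ becomes a subset of $d'$. Draw the sequence from $d'$. Replace its entries outside $d$ by uniformly chosen distinct unused elements of $d$. There are enough of these because $\ell\le|d|$. The law of the result is invariant under permutations of $d$, so it is uniform. Entries in the original intersection $d\cap d'$ are unchanged. \qed

\subsection{Proof of Lemma \ref{lem:test}}

Let $D\ge\Delta$ be the gap between the means, and let $a$ be their midpoint. By Cauchy--Schwarz,
\[
D^2=\Big(\int(S-a)(q-p)\Big)^2\le H^2\cdot2\int(S-a)^2(p+q)\le H^2\,(4V+D^2).
\]
This gives the first claim. For the others, reject $P$ when $S>\Ex_PS+\Delta/2$, and apply Chebyshev's inequality or the Chernoff bound. \qed

\section{Proof of the Upper Bound}\label{app:up}

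This appendix proves Theorem~\ref{thm:up}. We compare both transcripts with an ideal sampler whose boundaries are the same under the two hypotheses.

\subsection{Segments}

Under both hypotheses, cut the stream after every multiple of $N$ and after every multiple of $N+1$. Call the resulting intervals \emph{segments}. Each has at most $N$ slots. Since $m\le N$, a round contains at most one interior cut of each kind, so it splits into at most three \emph{pieces}.

Let $\M^*$ release the pieces separately, with the noise variance $z^2$ of a round divided equally among its pieces. Adding up the pieces recovers $\M$, so it suffices to analyze $\M^*$. After scaling each piece to unit noise, a record contributes a vector of norm at most $\tau=\sqrt3/z\le2$. We let all contributions after slot $Tm$ be zero, which allows us to work with whole segments and epochs. At most $E$ epochs and at most $2E$ segments meet the first $Tm$ slots.

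An epoch of $d$ has $N-1$ interior cut positions, and these contain at most one multiple of $N+1$. An epoch of $d'$ has $N$ of them, and these contain one multiple of $N$. So every epoch consists of at most two segments. If there are two, the shorter has length
\begin{equation}\label{eq:k}
k\le\min\{E,N\}.
\end{equation}
Indeed, for $e\le N$, epoch $e$ of $d$ is cut $e-1$ slots after its start, and epoch $e$ of $d'$ is cut $e$ slots before its end. For $e>N$, (\ref{eq:k}) is trivial.

The ideal mechanism $\I$ is $\M^*$ with every segment filled \emph{independently} by a uniform sequence of distinct records from the data set.

\subsection{Real versus Ideal Epochs}

Let $D$ be $d$ or $d'$. Fix an epoch of $D$ and the outputs before it. If the epoch is one segment, then $\M^*(D)$ and $\I(D)$ have the same conditional law on it.

Otherwise, let $A$ be the set of records in the shorter segment, and let $B$ be the set of records of $D$ \emph{missing} from the longer one. Both have size $k\le|D|/2$. Given $A$ and $B$, the two segments are ordered uniformly and independently. In $\M^*$ the set $A=B$ is uniform, while in $\I$ the sets are independent and uniform. This is the setting of Lemma~\ref{lem:overlap}, with the earlier segment as $\M_1$.

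The longer segment has at least $N/2$ slots. By Lemma~\ref{lem:swap}, the two swap sensitivities satisfy
\[
\rho_{\rm short}^2\lesssim\frac{\min\{1,m/k\}}{\sigma^2},\qquad\rho_{\rm long}^2\lesssim\frac1{K\sigma^2}.
\]
Lemma~\ref{lem:overlap}(a) bounds the squared Hellinger distance for this epoch by a constant times $k\min\{k,m\}/(K\sigma^4)$. Composing over epochs and using (\ref{eq:k}) gives
\begin{equation}\label{eq:realideal}
H^2(\M^*(D),\I(D))\lesssim\frac{E\min\{E,N\}\min\{E,m\}}{K\sigma^4}.
\end{equation}

\subsection{The Two Ideal Mechanisms}

Consider a segment of length $\ell$. By Lemma~\ref{lem:couple}, its sets of records under $d$ and $d'$ can be coupled so that they differ by a swap with probability $\ell/(N+1)$ and are equal otherwise. Convexity and Lemma~\ref{lem:swap} bound its squared Hellinger distance by a constant times
\[
\frac{\ell}{N+1}\cdot\frac{m}{\ell\sigma^2}\le\frac1{K\sigma^2}.
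\]
Hence $H^2(\I(d),\I(d'))\lesssim E/(K\sigma^2)$. Together with (\ref{eq:realideal}) and the triangle inequality, this proves $H^2(\M(d),\M(d'))\lesssim\Gamma$.

\subsection{The $(\epsilon,\delta)$-DP Guarantee}

Assume (\ref{eq:noise}) with $c$ large, and put $\delta_0=\delta/(200E^2)$. By Lemma~\ref{lem:swap}, a swap in a segment gives $(\epsilon_0,\delta_0)$-close laws with $\epsilon_0\lesssim\sqrt L/\sigma$. By Lemma~\ref{lem:overlap}(b), a real and an ideal epoch are $(\epsilon_1,\delta_1)$-close with
\[
\epsilon_1\lesssim\frac{EL}{\sigma^2}\le\frac{\epsilon}{c^2\sqrt{EL}},\qquad\delta_1\le\frac{\delta}{20E}.
\]
Composition with $\delta'=\delta/20$ shows that $\M^*(D)$ and $\I(D)$ are $(\epsilon/3,\delta/10)$-close for $D=d$ and for $D=d'$.

The coupling of the previous subsection and Lemma~\ref{lem:swap} give $\TO(\I(d),\I(d'))\ge G_{2\tau\sqrt{2E}}$. Since $\sigma\ge c\sqrt{EL}/\epsilon$, this pair is also $(\epsilon/3,\delta/10)$-close. Chaining the three comparisons gives $(\epsilon,\delta)$-closeness. \qed

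\section{Proof of the Lower Bound}\label{app:low}

Let $s=1$ and $|d|=N=Km$. For $0\le e<E$, \emph{window} $e$ consists of the slots $eN+1,\dots,(e+1)N$, which form $K$ whole rounds. Under $d$, every window is an epoch. Under $d'=d\cup\{x\}$, an epoch ends after
\begin{equation}\label{eq:offset}
k_e=e\bmod(N+1)
\end{equation}
slots of window $e$, because $eN+k_e$ is a multiple of $N+1$.

\subsection{The First-Order Term}

Let $x$ contribute $+1$ and every other record $-1$. Take $S=\sum_t(\bar U_t+m)$. Under $d$, this is $\Nor(0,KEz^2)$. Under $d'$, twice the number of occurrences of $x$ is added. That number has mean $EN/(N+1)\ge E/2$ and takes at most two consecutive values. Lemma~\ref{lem:test}, with $\Delta=E$ and $V=KEz^2+1$, gives for every $m$
\begin{equation}\label{eq:first}
H^2\gtrsim\min\{1,E/(K\sigma^2)\}.
\end{equation}

\subsection{Detecting a Displaced Boundary}

The next attack marks the records at the start of a window and checks whether they return later in the same window.

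\begin{lemma}\label{lem:attack}
Let $d'$ arise from $d$ by inserting or deleting one record. Let $\mathcal W$ be a set of windows with the following property under $d'$. The first $k_e$ slots of window $e\in\mathcal W$ come from one ordering and the remaining slots from the next ordering, where $1\le k_e\le N-m$. Put
\begin{align*}
j_e&=\lceil k_e/m\rceil, & b_e&=2\Phi\big(1/(2z\sqrt{j_e})\big)-1,\\
\Delta_e&=2b_ek_e(K-j_e)m/|d'|, & V_e&=j_em+1+b_e^2k_e+(K-j_e)z^2,
\end{align*}
where $\Phi$ is the standard normal distribution function. Let $\Lambda=\sum_{e\in\mathcal W}\Delta_e^2/V_e$. Then some update algorithm has $H^2\ge\Lambda/(\Lambda+4)$ and admits a test with both errors at most $\exp(-\Lambda/8)$.
\end{lemma}

\begin{proof}
Use one coordinate for each record of $U=d\cup d'$, and one further coordinate $0$. Fix a window in $\mathcal W$ and omit the index $e$.

In the first $j$ rounds of the window, record $i$ contributes the $i$-th unit vector. The sum of coordinate $i$ over these rounds is $n_i+\Nor(0,jz^2)$, where $n_i\in\{0,1,2\}$ counts the occurrences of $i$. Let $v_i=1$ if this sum exceeds $1/2$, and $v_i=-1$ otherwise.

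In the remaining $K-j$ rounds, record $i$ contributes $v_i$ in coordinate $0$. Let $S$ be the sum of coordinate $0$ over these rounds, minus $\sum_{i\in U}v_i$. Since $k\le jm$, these rounds lie in one epoch under both hypotheses. They therefore hold a set $G$ of $(K-j)m$ distinct records, and
\[
S=-\sum_{i\in U\setminus G}v_i+\Nor(0,(K-j)z^2),\qquad|U\setminus G|\le jm+1 .
\]
Given the stream, the $v_i$ are independent signs with means $\beta(n_i)$, where
\[
\beta(n)=2\Phi\big((n-\tfrac12)/(z\sqrt j)\big)-1 .
\]
We have $\beta(0)=-b$ and $\beta(1)=b$. Concavity of $\Phi$ on $[0,\infty)$ gives $b\le\beta(2)\le3b$. Given the stream, $S$ has variance proxy $jm+1+(K-j)z^2$.

Under $d$, the first $jm$ slots hold distinct records outside $G$. The conditional mean of $S$ is therefore the constant $\theta=b|U\setminus G|-2bjm$.

Under $d'$, condition on the later ordering. The records in the first $k$ slots form a uniform $k$-subset $O$ of $d'$. The next $jm-k$ slots hold distinct records outside $G$. So the conditional mean of $S$ given the stream is
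\[
\theta+2bk-\sum_{i\in O}a_i .
\]
Here $a_i=0$ for $i\in G$. For $i\notin G$, $a_i$ is $\beta(2)-\beta(1)$ if $i$ occurs in those $jm-k$ slots, and $\beta(1)-\beta(0)$ if it does not. Thus $0\le a_i\le2b$, and the multiset of the $a_i$ does not depend on the later ordering. It follows that $\Ex S\ge\theta+2bk|G|/|d'|=\theta+\Delta$, and that $\sum_{i\in O}a_i$ has variance proxy $kb^2$. So $S$ has proxy $V$ under both hypotheses.

The statistics $S_e$ of different windows are independent. Under $d$ this is clear. Under $d'$ they are independent given the stream. The conditional law of $S_e$ depends on its two orderings $\pi_r,\pi_{r+1}$ only through $\pi_{r+1}^{-1}\pi_r$, which records which positions hold the same record. These relative permutations are independent, and different windows have different $r$.

Hence $\sum_e(\Delta_e/V_e)S_e$ has mean gap at least $\Lambda$ and variance proxy $\Lambda$. Lemma~\ref{lem:test} completes the proof.
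\end{proof}

\noindent{\bf The Numerical Example:} Let $K=240$, $m=250$, $z=1.1$ and $E=60$. For $1\le e\le59$ we have $k_e=e$, $j_e=1$ and $0.350<b_e<0.351$. Hence $\Delta_e>0.697\,e$ and $V_e<548$. Since $\sum_{e=1}^{59}e^2=70210$, we get $\Lambda>62$ and $\exp(-\Lambda/8)<0.0005$.

\subsection{Proof of Theorem \ref{thm:low}(a) and (c)}

For (a), the bound (\ref{eq:first}) suffices if $E=1$ or $E>Kz^2$. So assume $2\le E\le Kz^2$, and put
\[
D=\min\{E-1,\lfloor K/2\rfloor m\}\ge\min\{E,N\}/3 .
\]
Let $\mathcal W$ consist of the windows with $D/2\le k_e\le D$. By (\ref{eq:offset}), there are at least $\max\{1,\lfloor E/(N+1)\rfloor\}\,D/2\gtrsim E$ of them.

For these windows $j_e\le K/2$, so $(K-j_e)m/(N+1)\ge1/3$. Since $z\ge1$, we have $b_e\gtrsim1/(z\sqrt{j_e})$. Also $j_e\le2k_e/\min\{k_e,m\}$. Therefore
\[
\Delta_e^2\gtrsim\frac{k_e\min\{k_e,m\}}{\sigma^2}\gtrsim\frac{\min\{E,N\}\min\{E,m\}}{\sigma^2}.
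\]
Both $m$ and $k_e$ are at most $Kz^2$, so $V_e\le m+2k_e+1+Kz^2\le5Kz^2$. Thus $\Lambda$ is at least a constant times the second term of $\Gamma$. The better of Lemma~\ref{lem:attack} and (\ref{eq:first}) proves (a).

For (c), an epoch of $d'$ is a single round. Lemma~\ref{lem:attack} applies to all $E$ windows with $k_e=m$ and $j_e=1$. It gives
\[
\Lambda\gtrsim\frac{Em^2}{\sigma^2(m+\sigma^2)}\gtrsim\min\{1,Em^2/\sigma^4\},
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:low}(b)}

Give the values $+1$ and $-1$ to $\lfloor N/2\rfloor$ records of $d$ each. Give the value $0$ to $x$, and to the remaining record if $N$ is odd. The gradient of a record is its value. Let $X_e$ be the sum of the releases in window $e$.

Under $d$, the $X_e$ are independent $\Nor(0,Kz^2)$ variables. Under $d'$, let $W_e$ be the sum of the last $e$ entries of $\pi_e$, with $W_0=0$. Window $e$ holds these entries, together with all but the last $e+1$ entries of $\pi_{e+1}$. The values sum to zero, so
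\[
X_e=W_e-W_{e+1}+\Nor(0,Kz^2).
\]
The $W_e$ are independent and centered. For $e\le E\le N/2$,
\[
\Ex W_e^2=\frac{2\lfloor N/2\rfloor}{N}\cdot\frac{e(N+1-e)}{N+1}\in[e/3,e],\qquad\Ex W_e^4\le3e^2 .
\]
The last bound follows by comparison with sampling with replacement.

Take $S=\sum_{e=0}^{E-1}X_e^2$. Its mean gap is at least $\sum_{e=0}^{E-1}(2e+1)/3=E^2/3$. Under both hypotheses, $\Ex X_e^4\le3(Kz^2+2E)^2$, and $X_e,X_{e'}$ are independent when $|e-e'|\ge2$. So $S$ has variance at most $9E(Kz^2+2E)^2$. Lemma~\ref{lem:test} proves the claim. \qed

\subsection{Proof of Corollary \ref{cor}}

The upper bound follows from Theorem~\ref{thm:up} and $H^2\le2$, because $K\ge1$ and $\min\{E,N\}/K\le\min\{E,m\}$.

For the lower bound, let $N=Km$ and $T=KE$ with $K\ge2$. There are three cases.
\begin{itemize}
\item If $m\le4K\sigma^2$, Theorem~\ref{thm:low}(a) applies.
\item If $E>4K\sigma^2$, then (\ref{eq:first}) gives $H^2\gtrsim1$.
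\item Otherwise $E\le4K\sigma^2<m\le N/2$. Theorem~\ref{thm:low}(b) applies with $\Lambda\gtrsim E^3/(K^2\sigma^4)$, and (\ref{eq:first}) covers the first term of $\Gamma$.
\end{itemize}
So for every $m$ the worst case has $H^2\gtrsim\min\{1,\Gamma/K\}$. Taking $K=2$ proves the corollary. \qed

\section{Batch Clipping and Noisy Epoch Length}\label{app:batch}

\subsection{Proof of Theorem \ref{thm:batch}(a)}

Since $G_\mu$ is symmetric, we may assume $|d|=N$ and $|d'|=N'$ with $N\le N'\le N+g$. The slots $(e-1)N'+1,\dots,eN$ lie in epoch $e$ under both hypotheses. By Lemma~\ref{lem:couple}, the $e$-th orderings can be coupled, independently for each $e$, so that they differ in at most $g$ of these slots.

The other slots among the first $EN$ lie in the gaps $eN+1,\dots,eN'$ for $1\le e<E$. A gap has at most $gE\le s$ slots, so it meets at most two rounds. Hence the coupled streams differ in at most $(g+2)E$ rounds.

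Given the streams, each such round has sensitivity at most $2$ and noise $2\sigma$, so it is $G_{1/\sigma}$-DP. All other rounds have equal conditional laws. Composing over rounds and mixing over the coupling proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:batch}(b)}

Let $\A$ return $+1$ if its block contains a record twice, and $-1$ otherwise. Under $d$ it always returns $-1$. Under $d'$, round $eK+1$ holds $e$ records of one ordering and $s-e\ge s/2$ records of the next, for $0\le e<E$. These two sets are disjoint with probability at most
\[
\Big(1-\frac{s-e}{N+1}\Big)^{e}\le\exp\Big(-\frac{e}{3K}\Big).
\]
Let $X$ count those of the $E$ rounds in which the sets intersect. Summing the geometric series gives $\Ex[E-X]\le3K+1$.

The statistic $\sum_{e=0}^{E-1}(\bar U_{eK+1}+1)/(z\sqrt E)$ is $\Nor(0,1)$ under $d$. Under $d'$, given $X$, it is $\Nor(X/(\sigma\sqrt E),1)$. The level-$\alpha$ threshold test therefore has Type II error
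\[
\Ex\,\Phi\Big(\Phi^{-1}(1-\alpha)-\frac{X}{\sigma\sqrt E}\Big)\le G_{\sqrt E/\sigma}(\alpha)+\frac{3K+1}{\sigma\sqrt{2\pi E}}\le G_{\sqrt E/\sigma}(\alpha)+\frac{2K}{\sigma\sqrt E},
\]
because $\Phi'\le1/\sqrt{2\pi}$. \qed

\subsection{Proof of Proposition \ref{prop:fix}}

Assume $|d|\le|d'|$. The sizes differ by at most $g$, so the noisy count is $G_{g/\nu}$-DP. Fix $\tilde N$. After padding, $d$ is still no larger than $d'$, and every dummy of $d'$ is also a dummy of $d$. So at most $g$ elements of the padded $d'$ lie outside the padded $d$.

By Lemma~\ref{lem:couple}, each epoch can be coupled so that at most $g$ slots differ. If $g=1$ or $m=1$, this affects at most $g$ rounds per epoch, each through a single clipped term. Given $\tilde N$, the run is therefore $G_{\sqrt{gE}/\sigma}$-DP. Composition with the noisy count proves the proposition. \qed

\end{document}
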